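\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\df}{=_{\rm def}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\per}{\operatorname{per}}

\begin{document}

\title{A note on hashing the Jaccard distance in modular lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite modular lattice with no projective plane among its intervals is shown to embed into $\ell_1$ with distortion $2$, which is optimal, and its Jaccard distance admits MinHash up to a constant factor. Once planes are allowed, no constant suffices: the optimal distortion is $\Theta(\sqrt{\log k})$ for the subgroups of $(\ZZ/p^k\ZZ)^3$, and also for balls of radius $k$ in the Bruhat--Tits building of $\mathrm{SL}_3(\QQ_p)$.
\end{abstract}

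\noindent
The Jaccard distance $J_\delta(A,B)=|A\triangle B|/|A\cup B|$ owes much of its use in similarity search to MinHash \cite{broder}, a random function $h$ on sets with $\Pr[h(A)\ne h(B)]=J_\delta(A,B)$. The distance itself does not require sets. For a nonnegative, monotone, modular function $f$ on a lattice, put
\[
d_f(x,y)\df f(x\vee y)-f(x\wedge y),\qquad J_{\delta,f}(x,y)\df\frac{d_f(x,y)}{f(x\vee y)},
\]
with $0/0\df0$. The triangle inequality for $d_f$ is classical \cite{birkhoff}. For $J_{\delta,f}$, it was proved on distributive lattices by Kosub \cite{kosub} and on all lattices by B\u{a}dic\u{a} and B\u{a}dic\u{a} \cite{badica}. Hashing asks for more, because $\Pr[h(x)\ne h(y)]$ always embeds isometrically into $\ell_1$ \cite{charikar}. On distributive lattices, Birkhoff's representation by sets reduces everything to MinHash. Beyond this case, there is work on isometric embeddings of modular and related graphs \cite{ccho}, on approximate hashing of other set similarities \cite{ckpt}, and on $\ell_1$-embeddings of graphs with excluded minors (e.g., \cite{gnrs,cjlv,lee-raghavendra}). None of it appears to say how far distributivity can be relaxed if a constant factor may be lost.

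This note locates the threshold at projective planes. Classify finite modular lattices by the projective geometries that occur among their intervals. The worst-case distortion of $d_f$ in $\ell_1$ then turns out to be as follows:
\begin{center}
\begin{tabular}{l|ccc}
largest geometry allowed & point (distributive) & line & plane\\ \hline
distortion & $1$ & $2$ & unbounded
\end{tabular}
\end{center}
The first entry is Birkhoff's theorem. Theorem \ref{thm:upper} gives the upper bound $2$, together with a hash function for $J_{\delta,f}$. Theorem \ref{thm:lower} shows that $2$ is optimal and that Fano planes already make the distortion unbounded. It also gives the exact order of growth for these examples. As a consequence, the building of $\mathrm{SL}_3(\QQ_p)$ has no bi-Lipschitz embedding into $L_1$. This is a $p$-adic counterpart of the theorems of Cheeger and Kleiner \cite{cheeger-kleiner} and of Naor and Young \cite{naor-young} on Heisenberg groups.

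Throughout, $L$ is a finite modular lattice with least element $0$ and greatest element $1$, and $f:L\to\mathbb{R}$ is nonnegative, monotone, and {\em modular}, i.e., $f(x\vee y)+f(x\wedge y)=f(x)+f(y)$. Modularity of $L$ is no restriction, as any lattice becomes modular when elements with $d_f(x,y)=0$ are identified \cite{birkhoff}. For $C\subseteq L$, let $\delta_C(x,y)$ be $1$ if exactly one of $x,y$ lies in $C$, and $0$ otherwise. The {\em $\ell_1$-pseudometrics} on $L$ are the sums $\sum_C\lambda_C\delta_C$ with $\lambda_C\ge0$ (cf.~\cite{deza-laurent}). The {\em distortion} $D(L,f)$ is the least $D\ge1$ such that $d_f/D\le\rho\le d_f$ for some $\ell_1$-pseudometric $\rho$. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

An {\em edge} is an interval $[a,b]$ in which $b$ covers $a$; its {\em weight} is $f(b)-f(a)$. A {\em diamond} is an interval of length two with $q\ge2$ middle elements, and $M_q$ denotes its isomorphism type. It is {\em thin} if $q=2$ and {\em thick} if $q\ge3$. We call $L$ {\em plane-free} if no interval is the subspace lattice of a nondegenerate projective plane. This property passes to intervals and to the dual lattice. Three standard facts about modular lattices will be used (cf.~\cite{birkhoff}):
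\begin{enumerate}
\item[(F1)] The {\em transposed} intervals $[x\wedge y,x]$ and $[y,x\vee y]$ are isomorphic. The map $(a,a')\mapsto a\vee a'$ is a cover-preserving lattice embedding of $[x\wedge y,x]\times[x\wedge y,y]$ into $L$.
\item[(F2)] Any two maximal chains of an interval are connected by a sequence of steps, each replacing one middle element of a diamond by another.
\item[(F3)] If the top of an interval of length three is a join of its atoms, or its bottom is a meet of its coatoms, then the interval is a projective plane or is isomorphic to $M_q\times\{0,1\}$ for some $q\ge2$.
\end{enumerate}

We begin with the upper bound. For a diamond $[u,v]$ and a middle element $a$ of it, define a {\em reduction} of edges by
\[
[a,v]\ \longrightarrow\
\begin{cases}
[u,a'] & \text{if the diamond is thin and $a'$ is its other middle element,}\\
[u,a] & \text{if the diamond is thick.}
\end{cases}
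\]
The classes of the equivalence relation generated by reductions are called {\em walls}. In thin diamonds this is the usual parallelism of edges \cite{djokovic}, whereas a thick diamond reflects a wall. Transposed edges have equal weight, and hence so do all edges of a thick diamond. Each wall therefore has a well-defined weight.

\begin{lemma}\label{lem:root}
Let $L$ be plane-free.
\begin{enumerate}
\item Every wall contains exactly one edge that cannot be reduced, called its {\em root}.
\item For $m\in L$, two edges of $[m,1]$ that lie in the same wall of $L$ lie in the same wall of the lattice $[m,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A reduction lowers the top of an edge, so every sequence of reductions terminates. By Newman's lemma \cite{newman}, the first claim follows if any two reductions of one edge $[a,v]$ can be continued to a common edge. Let them use the diamonds $[u,v]\ne[u',v]$. As $a$ covers both $u$ and $u'$, the interval $[u\wedge u',v]$ has length three, and its bottom is a meet of coatoms. By (F3), it is $M_q\times\{0,1\}$.

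If $q=2$, this is a cube, and both reductions continue to the parallel edge at its bottom. Let $q\ge3$. If the given edge is $\{1\}\times[0,1]$, both continue to $\{0\}\times[0,1]$. Otherwise it is $[c,1]\times\{1\}$ for a middle element $c$ of $M_q$. Its two reductions are then $[0,c]\times\{1\}$ and $[c,1]\times\{0\}$, and both reduce to $[0,c]\times\{0\}$.

For the second claim, note that the reductions of the dual lattice are the reversed reductions of $L$. By the first claim, two edges of one wall thus lead to a common edge by reversed reductions. If these start in $[m,1]$, they use only diamonds of $[m,1]$.
\end{proof}

A shortest path may meet a wall several times. The next lemma identifies edges for which this does not happen.

\begin{lemma}\label{lem:once}
Let $L$ be plane-free, let $x,y\in L$, and put $m\df x\wedge y$. Let $\pi$ be the path from $x$ to $y$ formed by a maximal chain of $[m,x]$ and a maximal chain of $[m,y]$. Suppose that $e=[a,b]\subseteq[m,x]$ and $e'=[a',b']\subseteq[m,y]$ are edges of $\pi$ and that the diamond $[a\vee a',b\vee b']$ is thick. Then each of $e$ and $e'$ is the only edge of $\pi$ in its wall.
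\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $e$. Call an edge $[u,v]\subseteq[m,x]$ {\em tied} if $[u\vee a',v\vee b']$ is thick. By (F1), transposed edges of $[m,x]$ give transposed diamonds in this way. So an edge of $[m,x]$ that is transposed to a tied edge is tied.

No tied edge lies in a thick diamond $[u,t]\subseteq[m,x]$. Otherwise, after transposing if necessary, some edge $[u,v]$ of this diamond is tied. The interval $[u\vee a',t\vee b']$ has length three, and its top is a join of atoms. It contains two different thick diamonds through its bottom, namely $[u\vee a',t\vee a']$ and $[u\vee a',v\vee b']$. This is impossible in $M_q\times\{0,1\}$, contradicting (F3).

Now let $\tilde e$ be an edge of $\pi$ in the wall of $e$. By Lemma \ref{lem:root}, both edges reduce to the same root $[u,v]$ of the lattice $[m,1]$. In this lattice, reductions that start in $[m,x]$ use only diamonds of $[m,x]$, and likewise for $[m,y]$. These two intervals share no edge, so $\tilde e\subseteq[m,x]$. Follow the reductions from $e$ down to the root and then back up to $\tilde e$. Since $e$ is tied, induction shows that all edges on the way are tied and all diamonds used are thin. Hence $[u,v]$ arises from each of $e$ and $\tilde e$ by downward transpositions. For each of the two edges, $v$ is therefore below its top but not below its bottom. A chain has at most one such edge, so $\tilde e=e$.
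\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be a nonnegative, monotone, modular function on a finite, plane-free, modular lattice $L$. Then $D(L,f)\le2$. Moreover, there is a random function $h$ on $L$ such that, for all $x,y\in L$ and $J\df J_{\delta,f}(x,y)$,
\[
\frac{2J}{2+J}~\le~\Pr[h(x)\ne h(y)]~\le~\frac{2J}{1+J}.
\]
\end{theorem}

\begin{proof}
We assign two weighted sets to each $x\in L$, and write $w(\cdot)$ for total weight.

Let $T(x)$ be the set of walls that contain an odd number of edges of a maximal chain of $[0,x]$. A step as in (F2) preserves all these parities: in a thin diamond the same two walls are met, and in a thick diamond each side meets one wall twice. So $T(x)$ is well defined, and passing along an edge changes it by exactly the wall of that edge.

Fix a maximal chain $0=c_0<\dots<c_N=1$. Give the index $0$ weight $f(0)$, and give each index $i\ge1$ the weight of $[c_{i-1},c_i]$. Put
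\[
S(x)\df\{0\}\cup\{\,i\ge1\mid c_i\le x\vee c_{i-1}\,\}.
\]
The map $S$ is monotone. The interval $[x\wedge c_{i-1},x\wedge c_i]$ is transposed to $[c_{i-1},c_i]$ if $i\in S(x)$, and is trivial otherwise. Hence $w(S(x))=f(x)$.

Let $x,y\in L$ and write
\[
m\df x\wedge y,\qquad d\df d_f(x,y),\qquad F\df\bigl(S(x)\cap S(y)\bigr)\setminus S(m),\qquad \varphi\df w(F).
\]
The set $F$ is the overlap that $S$ reports in excess of the true one. By modularity of $f$,
\begin{equation}\label{eq:S}
w\bigl(S(x)\cap S(y)\bigr)=f(m)+\varphi,\qquad w\bigl(S(x)\cup S(y)\bigr)=f(x\vee y)-\varphi.
\end{equation}
In particular, $w(S(x)\triangle S(y))=d-2\varphi\ge0$. We claim that the walls make up for this loss:
\begin{equation}\label{eq:T}
2\varphi~\le~\tau\df w\bigl(T(x)\triangle T(y)\bigr)~\le~d.
\end{equation}

Put $z_i\df m\vee c_i$. Up to repetitions, the elements $x\wedge z_i$ and $y\wedge z_i$ form maximal chains of $[m,x]$ and $[m,y]$. Together they give a path $\pi$ of weight $d$, so $\tau\le d$. Let $i\in F$. Since $i\notin S(m)$, the interval $[z_{i-1},z_i]$ is an edge transposed to $[c_{i-1},c_i]$. Since $i\in S(x)\cap S(y)$, it is also transposed to both
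\[
[a,b]\df[x\wedge z_{i-1},x\wedge z_i]\qquad\text{and}\qquad[a',b']\df[y\wedge z_{i-1},y\wedge z_i].
\]
So these are edges of $\pi$ with the same weight as $i$. The diamond $[a\vee a',b\vee b']$ has the middle elements $b\vee a'$ and $a\vee b'$, neither of which is below $z_{i-1}$. It also has the middle element $(b\vee b')\wedge z_{i-1}$, so it is thick. By Lemma \ref{lem:once}, the $2|F|$ edges obtained in this way lie in distinct walls, each met exactly once by $\pi$. These walls belong to $T(x)\triangle T(y)$, which gives (\ref{eq:T}).

The $\ell_1$-pseudometric $w(S(x)\triangle S(y))+w(T(x)\triangle T(y))$ equals $d-2\varphi+\tau$ and thus lies between $d$ and $2d$. Hence $D(L,f)\le2$.

To define $h$, give each index and each wall an independent exponential clock whose rate is its weight. Let $h(x)$ consist of the first index of $S(x)$ to ring, together with the set of walls in $T(x)$ that rang before it. If $f(x)=0$, let $h(x)$ be a special symbol. The case $f(x\vee y)=0$ is trivial. Otherwise, $h(x)=h(y)$ holds precisely when the first clock to ring in $S(x)\cup S(y)\cup(T(x)\triangle T(y))$ belongs to $S(x)\cap S(y)$. By (\ref{eq:S}),
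\begin{equation}\label{eq:hash}
\Pr[h(x)=h(y)]=\frac{f(m)+\varphi}{f(x\vee y)-\varphi+\tau}.
\end{equation}
From (\ref{eq:T}) and $0\le\varphi\le d/2$ we get
\[
\frac{f(m)}{f(x\vee y)+d}~\le~\Pr[h(x)=h(y)]~\le~\frac{f(m)+\varphi}{f(x\vee y)+\varphi}~\le~\frac{f(m)+d/2}{f(x\vee y)+d/2}.
\]
Passing to the complementary event yields the stated bounds.
\end{proof}

\noindent
{\em Remarks}: Three observations place Theorem \ref{thm:upper} in context.
\begin{enumerate}
\item The roots are the edges whose top is join-irreducible. If $L$ is distributive, then all diamonds are thin, $T$ is Birkhoff's representation, $F$ is empty, and ordinary MinHash on $S$ is exact. In contrast, one thick diamond with edges of positive weight contains the metric of $K_{2,3}$, and so forces $D(L,f)>1$ \cite{deza-laurent}.
\item In lattice theory, plane-free modular lattices are known as $2$-distributive \cite{huhn,hpr}. They include the subgroup lattices of all finite abelian groups with two generators, and all finite products of these. Their covering graphs include all hypercubes, so embedding theorems for graphs with an excluded minor do not apply.
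\item The hash function does not depend on a data set, and it can be evaluated without listing $L$. A wall can be named by its root, which is reached in at most $N$ reductions. So $T(x)$ is found with at most $N^2$ reductions.
\end{enumerate}

We turn to the lower bounds. The plan is to restrict each cut to many two-dimensional grids in the lattice, to find a scale at which these restrictions are close to half-planes, and to exploit the overlaps of the grids. This kind of differentiation of cuts comes from \cite{cheeger-kleiner,lee-raghavendra}. The closest earlier use of it is by Lee and Sidiropoulos \cite{lee-sidiropoulos}, for a doubling space glued from planar sheets. Our estimate relies on the following part of Jones's traveling salesman theorem \cite{jones}. If $\Sigma\subseteq\mathbb{R}^2$ is compact and connected, then
\begin{equation}\label{eq:jones}
\sum_Q\frac{\operatorname{width}(\Sigma\cap3Q)^2}{\operatorname{side}(Q)}=O\bigl(\operatorname{length}(\Sigma)\bigr).
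\end{equation}
Here $Q$ ranges over all dyadic squares, $3Q$ is the concentric square with three times the side, and the width of a set is that of the thinnest strip containing it.

Write $|\cdot|$ for area and $B(z,r)$ for a closed disc. Let $K\ge2$ be a power of two. A {\em pixel} is a square $[s,s+1)\times[t,t+1)\subseteq[0,K)^2$ with $s,t\in\ZZ$. For a union $E$ of pixels, $\per(E)$ is the number of pairs of side-adjacent pixels of which exactly one lies in $E$. A {\em window} is a pair $(z,r)$ such that $r\ge\sqrt K$ is a power of two, $z\in r\ZZ^2$, and $B(z,18r)\subseteq[0,K]^2$. Put
\[
\alpha_E(z,r)\df r^{-2}\min_H\bigl|(E\triangle H)\cap B(z,16r)\bigr|,
\]
where $H$ ranges over all half-planes, including those that contain or miss the disc.

\begin{lemma}\label{lem:flat}
Every union $E$ of pixels satisfies
\[
\sum_{\text{windows }(z,r)}r\cdot\alpha_E(z,r)=O\bigl(\sqrt{\log K}\cdot\per(E)\bigr).
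\]
\end{lemma}

\begin{proof}
Put $P\df\per(E)$, and split the union of the $P$ closed unit segments counted by $P$ into connected components. A component is {\em long} at scale $r$ if its length is at least $r$, and {\em short} otherwise.

We first group the components into connected clusters. Initially, each component is a cluster and is its own leader. For $r=1,2,4,\dots$, as long as two components that are long at scale $r$ lie in different clusters and within distance $32r$, join them by a shortest segment. The longer of the two leaders leads the merged cluster, and the segment is charged to the other one. That leader has length at least $r$ and is never charged again. So the final clusters have total length at most $33P$.

For a window $(z,r)$, let $\beta(z,r)\cdot r$ be the width of the part of $B(z,16r)$ covered by long components. This part lies in a single cluster. It also lies in $3Q$, where $Q$ is the dyadic square of side $16r$ containing $z$. Each $Q$ serves $O(1)$ windows, so (\ref{eq:jones}) gives $\sum r\beta(z,r)^2=O(P)$. At each scale $r$, the long components meet $O(P/r)$ of the discs. By the Cauchy--Schwarz inequality,
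\[
\sum r\beta(z,r)~\le~\Bigl(\sum r\beta(z,r)^2\Bigr)^{1/2}\Bigl(\sum_{\beta(z,r)>0}r\Bigr)^{1/2}=~O\bigl(P\sqrt{\log K}\bigr).
\]

A short component of length $\ell$ that meets $B(z,16r)$ avoids the border of $[0,K]^2$. All its vertices therefore have even degree, and it is the boundary of a union of pixels of area at most $\ell^2$. Take the symmetric difference of $E$ with all these unions. Within the disc, the boundary of the resulting set lies in a strip of width $\beta(z,r)\cdot r$. Outside the strip, the set thus agrees with a half-plane on the disc. Consequently,
\[
r\cdot\alpha_E(z,r)\le32\,r\beta(z,r)+\sum\ell^2/r,
\]
with the sum taken over the short components meeting the disc. Each of them meets $O(1)$ discs at each scale $r>\ell$, and so contributes $O(\ell)$ over all windows. Summation completes the proof.
\end{proof}

Let $W$ be a half-plane whose boundary contains the origin. We say that a half-plane $H$ {\em crosses} $W$ if $\partial H$ meets $B(0,2)$ and forms an angle of at least $\pi/10$ with $\partial W$. Two half-planes $\{\zeta\mid\zeta\cdot\nu\le c\}$ and $\{\zeta\mid\zeta\cdot\nu'\le c'\}$ with unit normals are {\em $\varepsilon$-close} if $\|\nu-\nu'\|+|c-c'|\le\varepsilon$.

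\begin{lemma}\label{lem:rigid}
There is a constant $\varepsilon_0>0$ with the following property. If $H$ crosses $W$, and $H'$ is a half-plane with $\varepsilon\df|(H\triangle H')\cap W\cap B(0,16)|\le\varepsilon_0$, then $H$ and $H'$ are $O(\varepsilon)$-close. In particular, $|(H\triangle H')\cap B(0,16)|=O(\varepsilon)$.
\end{lemma}

\begin{proof}
Since $3/\sin(\pi/10)<10$, some unit disc centered on $\partial H$ lies in $W\cap B(0,16)$. Choose orthonormal coordinates $(s,t)$ at its center such that $H=\{t\le0\}$. If $\varepsilon_0$ is small enough, compactness gives $H'=\{t\le as+b\}$ with $|a|+|b|\le1/2$. Then
\[
\varepsilon\ge\int_{-1/2}^{1/2}|as+b|\,ds\ge\max\{|a|/4,|b|\}.\qedhere
\]
\end{proof}

For a prime $p$, let $R\df\ZZ/p^k\ZZ$, and let $L_n(p,k)$ be the lattice of subgroups $X$ of $R^n$, with $f(X)\df\log_p\#X$. Its intervals are subgroup lattices of abelian $p$-groups with at most $n$ generators. Thus $L_2(p,k)$ is plane-free, and the largest projective geometry among the intervals of $L_3(p,k)$ is the plane over $\mathbb{F}_p$.

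\begin{theorem}\label{thm:lower}
For all primes $p$ and all $k\ge2$,
\[
D\bigl(L_3(p,k),f\bigr)=\Theta\bigl(\sqrt{\log k}\bigr)\qquad\text{and}\qquad D\bigl(L_2(p,k),f\bigr)\ge2-O\bigl((\log k)^{-1/6}\bigr).
\]
\end{theorem}

\begin{proof}
{\em Choice of a window.} For the lower bounds, we may assume that $k$ is large. Let $n\in\{2,3\}$, and let $\rho=\sum_C\lambda_C\delta_C$ satisfy $d_f/D\le\rho\le d_f$. Let $K$ be the largest power of two with $2K\le k$. For $\zeta\in[0,K)^2$ with integer parts $(s,t)$, put
\[
\Lambda(\zeta)\df p^{s+t}R\oplus p^tR\oplus R,
\]
omitting the last summand if $n=2$. Side-adjacent pixels give subgroups at distance at most $2$. The group $\mathrm{GL}_n(R)$ acts on the lattice by isometries. For each of its elements $g$, the sets $E(C,g)\df\{\zeta\mid g\Lambda(\zeta)\in C\}$ therefore satisfy
\[
\sum_C\lambda_C\per\bigl(E(C,g)\bigr)\le4K^2.
\]
Let $g$ be uniformly random, and abbreviate $\sum_C\lambda_C\,\EE_g[\,\cdot\,]$ by $\langle\,\cdot\,\rangle$. The sum of $r^2$ over all windows is $\Omega(K^2\log K)$. So Lemma \ref{lem:flat} yields a window $(z,r)$ with
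\begin{equation}\label{eq:window}
\bigl\langle\alpha_{E(C,g)}(z,r)\bigr\rangle=O\bigl(r/\sqrt{\log k}\bigr).
\end{equation}
Write $z=(s_0,t_0)$. From now on, planar sets are shifted and rescaled so that $z$ is the origin and $r$ is the unit of length. The arguments of $\Lambda$ remain in the original coordinates. Put
\[
W_1\df\{s\le0\},\qquad W_2\df\{t\le0\},\qquad W_3\df\{s+t\le0\}.
\]

Let $u_{ij}(\xi)$ be the identity matrix with an additional entry $\xi$ in position $(i,j)$. If $X=\bigoplus_i p^{a_i}R$ with $0\le a_i\le k$, then $X+u_{ij}(\pm p^c)X$ is obtained from $X$ by replacing $a_i$ with $\min\{a_i,a_j+c\}$. Hence
\begin{equation}\label{eq:move}
d_f\bigl(X,u_{ij}(\pm p^c)X\bigr)=2\max\{0,\,a_i-a_j-c\}.
\end{equation}

{\em Lower bound for $n=3$.} Put $g_0\df g$ and
\[
g_1\df g_0u_{12}(p^{s_0}),\quad g_2\df g_1u_{23}(p^{t_0}),\quad g_3\df g_2u_{12}(-p^{s_0}),\quad g_4\df g_3u_{23}(-p^{t_0}).
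\]
The commutator relation gives $g_4=g_0u_{13}(p^{s_0+t_0})$. Let $E_i$ be the rescaled set $E(C,g_i)$, let $H_i$ be an optimal half-plane for it, and put $\alpha\df\sum_i\alpha_{E(C,g_i)}(z,r)$. By (\ref{eq:move}), $E_{i-1}$ and $E_i$ agree on $W_1$ for odd $i$ and on $W_2$ for even $i$, while $E_0$ and $E_4$ agree on $W_3$. We claim that, for all $C$ and $g$,
\begin{equation}\label{eq:collapse}
\bigl|(E_0\triangle E_4)\cap B(0,1)\bigr|=O(\alpha).
\end{equation}

We may assume that $\alpha$ is below a small constant, and it suffices to prove the bound for $H_0\triangle H_4$. If neither $\partial H_0$ nor $\partial H_4$ meets $B(0,1)$, then the two half-planes agree on this disc, since they nearly agree on its intersection with $W_3$. So suppose that $\partial H_0$ meets $B(0,1)$; for $\partial H_4$, the argument runs in reverse order. If its angle with $\partial W_3$ is at least $\pi/8$, then Lemma \ref{lem:rigid} applies directly to $H_0$ and $H_4$. Otherwise, its angles with both $\partial W_1$ and $\partial W_2$ exceed $\pi/8$. Every half-plane that is $O(\alpha)$-close to $H_0$ then crosses both $W_1$ and $W_2$. Four applications of Lemma \ref{lem:rigid} show in turn that $H_1,\dots,H_4$ are $O(\alpha)$-close to $H_0$. This gives (\ref{eq:collapse}), and we conclude that
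\begin{align*}
\Omega(r/D)&\le\EE_g\int_{B(0,1)}\rho\bigl(g_0\Lambda(z+r\zeta),\,g_4\Lambda(z+r\zeta)\bigr)\,d\zeta&&(\text{by (\ref{eq:move}) and }\rho\ge d_f/D)\\
&=\bigl\langle|(E_0\triangle E_4)\cap B(0,1)|\bigr\rangle&&(\text{definition of }E_i)\\
&=O\bigl(\langle\alpha\rangle\bigr)&&(\text{by (\ref{eq:collapse})})\\
&=O\bigl(r/\sqrt{\log k}\bigr)&&(\text{by (\ref{eq:window}); each $g_i$ is uniform}).
\end{align*}
Thus $D=\Omega(\sqrt{\log k})$.

{\em Lower bound for $n=2$.} Define $g_i$, $E_i$, $H_i$, and $\alpha$ as before, using only $i=0,1$. Let $\eta\df(\log k)^{-1/6}$, choose $v\in[-\eta,0]^2$ uniformly at random, and put
\[
\zeta_1\df v+(1,0),\qquad\zeta_2\df v,\qquad\zeta_3\df v+(0,1),\qquad\zeta_4\df v-(1,0).
\]
The last three points lie in $W_1$. Consider the subgroups
\[
X\df g_0\Lambda(z+r\zeta_1),\quad X'\df g_1\Lambda(z+r\zeta_1),\quad Y\df g_0\Lambda(z+r\zeta_2),\quad Y'\df g_0\Lambda(z+r\zeta_3).
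\]
By (\ref{eq:move}), $Y$ and $Y'$ do not change if $g_0$ is replaced by $g_1$. So all four sides of the quadrilateral $XYX'Y'$ have length $r$. Its diagonals have lengths $d_f(Y,Y')=2r$ and $d_f(X,X')\ge2r-2\eta r-2$.

We claim that, for fixed $C$ and $g$, the probability that $C$ separates both diagonals is $O(\alpha/\eta^2)$. We may assume $\alpha\le\varepsilon_0$. If $H_0$ or $H_1$ crosses $W_1$, then Lemma \ref{lem:rigid} gives this bound already for the event $\zeta_1\in E_0\triangle E_1$, that is, for the diagonal $XX'$. Suppose that neither crosses $W_1$. Outside an event of probability $O(\alpha/\eta^2)$, each $E_i$ agrees with $H_i$ at $\zeta_1,\dots,\zeta_4$. If $C$ then separates $Y$ from $Y'$, both lines $\partial H_i$ meet the segment $\zeta_2\zeta_3$. This segment lies in $B(0,2)$ and is parallel to $\partial W_1$, so they meet it at angles below $\pi/10$. Both lines therefore separate $\zeta_1$ from $\zeta_4$. As $E_0$ and $E_1$ agree at $\zeta_4$, they also agree at $\zeta_1$, and $C$ does not separate $X$ from $X'$. The claim follows.

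By the triangle inequality, the $\delta_C$-length of either diagonal is at most half the sum of the $\delta_C$-lengths of the sides. The same bound holds for the sum of the two diagonals, with an extra $1$ if both are separated. Summing over $C$ and averaging over $g$ and $v$, we obtain
\begin{align*}
\frac{4r-2\eta r-2}{D}&\le\EE\bigl[\rho(X,X')+\rho(Y,Y')\bigr]&&(\text{as }\rho\ge d_f/D)\\
&\le2r+O\bigl(\langle\alpha\rangle/\eta^2\bigr)&&(\text{by the claim and }\rho\le d_f)\\
&\le2r+O(\eta r)&&(\text{by (\ref{eq:window})}).
\end{align*}
Since $r\ge\sqrt K$, this gives $D\ge2-O(\eta)$.

{\em Upper bound for $n=3$.} We use a cover of the kind known for Euclidean buildings \cite{lang-schlichenmaier}, followed by Rao's embedding \cite{rao}. Identify the subgroups with the $\ZZ_p$-modules between $p^k\ZZ_p^3$ and $\ZZ_p^3$. The distance $\log_p[X+Y:X\cap Y]$ extends to all free $\ZZ_p$-modules of rank three in $\QQ_p^3$. For $a\in\ZZ^3$, put $\Lambda_a\df\bigoplus_ip^{a_i}\ZZ_p$. By choosing a triangular basis, every $X$ can be written as $u\Lambda_a$ with $u$ upper unitriangular over $\QQ_p$. Here $a$ is unique, and $u$ is unique up to the group $U_a$ of upper unitriangular matrices whose $(i,j)$-entries lie in $p^{a_i-a_j}\ZZ_p$.

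If $Y\subset X$ has index $p$, then both can be written with the same $u$, and their vectors $a$ differ by a unit vector. Indeed, take the first vector of a triangular basis of $X$ that is not in $Y$, and subtract multiples of it to move all later basis vectors into $Y$. Multiplying that vector by $p$ then gives a basis of $Y$.

For $r=1,2,4,\dots$ up to $3k$, tile $\ZZ^3$ by cubes $o+\{0,\dots,r-1\}^3$ with a uniformly random shift. If $X=u\Lambda_a$ and $a$ lies in the cube with corner $o$, label $X$ by $(o,u\Lambda_b)$, where $b\df o+(0,r,2r)$. The label is well defined because $U_a\subseteq U_b$. As $\|a-b\|_1\le4r$, subgroups with equal labels are within distance $8r$. The label changes along an edge only if the cube changes. So, with probability at least $1/8$, a given $X$ is at distance at least $r/4$ from all subgroups with other labels.

Let $\psi_r(X)$ be this distance, truncated at $r$ and multiplied by an independent random sign attached to the label of $X$. The function $\psi_r$ is $2$-Lipschitz. If $8r<d_f(X,Y)\le16r$, then $\EE(\psi_r(X)-\psi_r(Y))^2=\Omega(r^2)$. One further function, with independent random signs as values, takes care of distances up to $8$. Together, these $O(\log k)$ random functions embed the lattice into a Euclidean space with distortion $O(\sqrt{\log k})$. Finite Euclidean metrics are $\ell_1$-metrics \cite{deza-laurent}, so the proof is complete.
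\end{proof}

\noindent
{\em Remarks}: Theorem \ref{thm:lower} has the following consequences and limits.
\begin{enumerate}
\item Its bounds carry over to hashing. Say that $h$ has distortion $D$ if $\Pr[h(x)\ne h(y)]$ always lies between $\lambda J_{\delta,f}(x,y)/D$ and $\lambda J_{\delta,f}(x,y)$, for some $\lambda>0$. The lower bound for $n=3$ uses only subgroups with $3k/2\le f\le3k$, on which $J_{\delta,f}$ is within a factor $2$ of a multiple of $d_f$. Conversely, replace $T$ in Theorem \ref{thm:upper} by weighted sets that represent an optimal $\rho$. Then (\ref{eq:hash}) gives a hash function of distortion at most $4D(L,f)$. So the best distortion of a hash function on $L_3(p,k)$ is $\Theta(\sqrt{\log k})$.
\item The vertices of the Bruhat--Tits building of $\mathrm{SL}_3(\QQ_p)$ are the free $\ZZ_p$-modules of rank three in $\QQ_p^3$, up to scaling. Two modules whose relative elementary divisors have exponents $e_1\ge e_2\ge e_3$ are at graph distance $e_1-e_3$. Side-adjacent pixels therefore give adjacent vertices, (\ref{eq:move}) holds for the graph distance, and the lower bound applies to a ball of radius $k$. Choosing representatives whose determinants have valuation $0$, $1$, or $2$ embeds this ball into $L_3(p,2k)$ with distortion at most $2$. Its $\ell_1$-distortion is thus $\Theta(\sqrt{\log k})$. In particular, neither the building nor any discrete cocompact subgroup of $\mathrm{SL}_3(\QQ_p)$ has a bi-Lipschitz embedding into $L_1$ or into a finite product of trees.
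\item Two questions remain open. The best distortion of a hash function on plane-free lattices is at most $3$ by Theorem \ref{thm:upper}. It is at least $2$, as one sees by adding a large constant to $f$ on $L_2(p,k)$, but we have not determined its exact value. Also, the proof of Theorem \ref{thm:lower} works unchanged for $R=\mathbb{F}_q[t]/(t^k)$, so any one finite Desarguesian plane suffices for unbounded distortion. We have not treated lattices in which only non-Desarguesian planes occur.
\end{enumerate}

\end{document}
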